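# When Does Competition Favor Simpler Algorithms? Model Selection in Targeting with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether competition leads firms to simpler models when the number of predictors is comparable to the sample size. Firms with independent profit coefficients and datasets privately tune a Lasso on isotropic Gaussian characteristics, and then target a fixed fraction of the market. We work in the limit of many predictors, exclude two knife-edge cases, and suppose that the monopoly penalty is interior. One tail statistic of the monopolist's fitted model then determines the answer in every symmetric equilibrium. Competition yields simpler models when the symmetric prior on the coefficients is log-concave. It yields more complex models when some predictors are irrelevant and the data are sufficiently informative. In the second case the gap persists as the data grow, and competing firms can select arbitrarily many times as many variables as a monopolist.

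Keywords: *algorithmic competition, model selection, Lasso, calibration, targeting*

## 1 Introduction

Firms decide which consumers to approach by fitting predictive models to many consumer characteristics. When there are about as many characteristics as observations, a firm must also decide how many of them to use. Iyer and Ke (2023, 2024) showed that this statistical decision depends on market structure. In their model a monopolist runs least squares, while with sufficiently noisy data at least one of two competitors chooses a positive Lasso penalty. They conclude that competition favors simpler algorithms.

Their result concerns one binary predictor and two observations. With one predictor, a penalty cannot improve the monopolist's ranking of consumers, so the monopolist chooses the most complex model available. Competition can then move the choice in only one direction. With many predictors the monopolist has its own reason to select variables, and the direction becomes an open question. Iyer and Ke list more predictors, larger datasets, and strategic substitutes versus complements among the issues they leave for future work.

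We study their game with any number of firms, $p$ Gaussian predictors and $n=\delta p$ observations, as $p\to\infty$. The coefficients are independent across firms and follow any symmetric prior with finite variance. Each firm privately chooses a penalty, receives its analyst's estimates, and targets the consumers with the highest estimated profit.

Our main result is an exact criterion. Take the absolute values of the nonzero coefficients in the monopolist's fitted model, and let $J$ be their mean times their density at zero. An exponential distribution has $J=1$. Suppose the monopoly penalty is interior, and exclude the analogues of Iyer and Ke's two knife-edge cases. Then competition makes models strictly simpler if $J<1$, makes them strictly more complex if $J>1$, and has no effect if $J=1$. This holds for all firms in every symmetric equilibrium, pure or mixed. In an asymmetric equilibrium it holds for at least one firm, and each remaining firm either obeys it or uses only monopoly penalties. The direction depends neither on the number of rivals nor on whether their targeting hurts or helps the firm.

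We then evaluate the criterion from primitives. We find $J<1$ for log-concave priors, and for bounded priors when the data are noisy enough. This extends Iyer and Ke's conclusion to many predictors. For every prior under which a positive fraction of predictors is irrelevant, however, sufficiently informative data give $J>1$, and the conclusion is reversed. This can happen with $n<p$. As $n/p\to\infty$, the fraction of variables selected in symmetric equilibrium stays above the monopoly fraction by a positive amount, and the ratio of the two is unbounded across priors.

The reason is that a monopolist only needs to rank consumers. A competitor must weigh a consumer's predicted profit against the chance that rivals reach her, so it also needs predictions of the right magnitude. Competition raises the penalty when the best-ranking model exaggerates differences among consumers, and lowers it when that model understates them.

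## 2 Related Research

The closest work is Iyer and Ke (2023, 2024), from which we take the timing, the private choice of penalty, the independence across firms and the use of point estimates for targeting. Our descriptions refer to the 2023 version. Our model does not nest theirs, and our reversal does not contradict their propositions.

A second stream studies algorithm choice under other payoffs. Feng et al. (2022) find that players prefer variance to bias in a contest won by the more accurate prediction. Dasaratha et al. (2025) study firms that sell models. Berman and Heller (2020) study firms that benefit from biased analytics, and Spiegler and Waizmann (2026) study players whose models are chosen by cross-validation. Here both directions arise under one payoff structure, and the statistical environment decides between them.

Lastly, we use the exact asymptotics of the Lasso due to Bayati and Montanari (2012) and Miolane and Montanari (2021). Mousavi et al. (2018) showed that the limiting model size decreases in the penalty. The threshold $M(f)$ below is that of Donoho et al. (2011). Scale-free tuning criteria like our monopolist's appear in Donoho and Jin (2009) and in Holter and Stallrich (2022), who observe that tuning by correlation can select fewer variables in sparse problems than tuning by squared error. Lemma 4 adapts the two-copy argument of Diaconis and Freedman (1984), and equation (11) has the form of Savage's (1971) representation of scoring rules.

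## 3 Model Setup

There are $N\ge2$ firms and a unit mass of consumers. A consumer has a publicly observed type $\omega=(r,z)$ and characteristics $x=rz/\sqrt p$. Here $z\sim N(0,I_p)$, and $r$ is independent of $z$ and takes finitely many positive values. Segments with larger $r$ lie further from the average consumer. We write $\int$ for the average over consumers, and $\varphi,\Phi$ for the standard normal density and distribution function.

Firm $j$'s profit from a consumer whom it alone targets is
$$\pi_j(x)=\alpha+\beta_j\cdot x,$$
where $\alpha>0$ is known. All coordinates of $\beta_1,\dots,\beta_N$ are independent draws from a symmetric distribution $B$ with variance $\rho^2\in(0,\infty)$.

Each firm targets a mass $\theta\in(0,1)$ of consumers. If $\ell$ rivals target the same consumer, it earns $w_\ell\pi_j(x)$, where $1=w_0,w_1,\dots,w_{N-1}$ is a positive, strictly monotone sequence. Random choice among the firms gives $w_\ell=1/(1+\ell)$. An increasing sequence represents advertising spillovers.

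**Assumption 1.** *The variable $r$ is not constant, and $\theta\neq1/2$.*

We maintain this assumption throughout. It parallels Iyer and Ke's conditions $\phi\ne1/2$ and $\theta\ne 1/2$: their centered binary characteristic has magnitude $\phi$ or $1-\phi$.

Each firm has an independent test-market dataset of $n=\delta p$ i.i.d. observations, where $\delta>0$ is rational. An observation consists of $x^l\sim N(0,I_p/p)$ and $y^l=\pi_j(x^l)+\varepsilon^l$, with independent noise $\varepsilon^l\sim N(0,\sigma^2)$, $\sigma>0$. Before the data arrive, the firm privately chooses $\lambda_j$ from a compact interval $\Lambda\subset(0,\infty)$. Its analyst reports
$$\hat\beta_j=\arg\min_{u}\ \frac1{2\delta}\sum_{l=1}^n(y^l-\alpha-u\cdot x^l)^2+\lambda_j\|u\|_1. \tag{1}$$

A strategy is a distribution of $\lambda_j$ together with a rule that assigns to each $(\lambda_j,\hat\beta_j)$ targeting probabilities $T_j(\omega)$ with $\int T_j=\theta$. Firms randomize independently. Firm $j$'s *coverage* is $q_j(\omega)=\mathrm E\,T_j(\omega)$. Its *share* is $s_j(\omega)=\mathrm E\,w_\ell$, where $\ell$ is a sum of independent Bernoulli variables with means $q_i(\omega)$, $i\ne j$.

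A profile is a *$\xi$-equilibrium* if the following hold for each firm.

1. For every $\lambda_j\in\Lambda$, with probability at least $1-\xi$, the estimated profit $\int T_js_j(\alpha+\hat\beta_j\cdot x)$ is within $\xi$ of its maximum.
2. No choice of $\lambda_j$ raises the expected true profit $\mathrm E\int T_js_j\pi_j$ by more than $\xi$.

Take any sequence of $\xi$-equilibria with $p\to\infty$ and $\xi\to0$, allowing $\xi=0$. Along a subsequence, the law of $\lambda_j$ converges to some $\mu_j$, and the law of $(r,s_j)$ across consumers converges to some $\nu_j$. We call $(\mu_j,\nu_j)_{j\le N}$ a *limit equilibrium*. It is *symmetric* if the profiles in the sequence are symmetric.

We next describe the analyst's report for large $p$. For $t,v>0$, let $\tau=\sqrt v$ and
$$Y=\beta+\tau Z,\qquad \eta=\operatorname{sgn}(Y)(|Y|-t)_+,$$
where $\beta\sim B$ and $Z\sim N(0,1)$ are independent scalars. Define
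$$D=\Pr(|Y|>t),\quad L=\mathrm E|\eta|,\quad Q=\mathrm E\eta^2,\quad C=\mathrm E[\beta\eta],\quad R=\mathrm E(\eta-\beta)^2.$$

**Fact** (Bayati and Montanari 2012; Miolane and Montanari 2021). *For each $\lambda>0$, the system*
$$\delta v=\sigma^2+R,\qquad \lambda=t(1-D/\delta) \tag{2}$$
*has a unique solution $(t,v)$. If the penalty in (1) converges to $\lambda$ as $p\to\infty$, then in probability*
$$\|\hat\beta_j\|^2/p\to Q,\qquad \beta_j\cdot\hat\beta_j/p\to C,\qquad \|\hat\beta_j\|_0/p\to D.$$

For varying penalties, see Proposition 3.1 and Theorems 3.1 and F.1 in the arXiv version of Miolane and Montanari. They use the empirical distribution of $\beta_j$ in place of $B$. The resulting solutions stay in a compact set (their Appendix A), so by uniqueness they converge to the solution of (2).

Thus $D$ is the fraction of variables selected, which is our measure of complexity. Define the *accuracy*, *scale* and *calibration slope* of the model by
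$$a=C/\sqrt Q,\qquad b=\sqrt Q,\qquad c=a/b,\qquad\text{so that}\qquad R=\rho^2-a^2+(a-b)^2. \tag{3}$$
The correlation between true and predicted profit is $a/\rho$, and the slope from regressing the first on the second is $c$. Predictions exaggerate differences among consumers when $c<1$ and understate them when $c>1$.

Finally, let $g$ be the density of $|Y|$ at $t$. The nonzero values of $|\eta|$ have mean $e=L/D$ and density $h=g/D$ at zero. Our tail statistic is
$$J=he=gL/D^2.$$
At fixed $v$ we have $\partial e/\partial t=J-1$. So $J>1$ means that the mean excess of $|Y|$ over the threshold is locally increasing.

## 4 Monopoly Benchmark

We first record how the fitted model varies with the penalty. Let $m=\mathrm E[\beta\mid Y=t]$. The posterior mean is odd and has derivative $\operatorname{Var}(\beta\mid Y)/v>0$, so $m>0$. Set
$$P=tD-vg,\qquad \Delta=\delta-D+mg,\qquad K=(\delta-D+cD)/\Delta.$$
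Equation (2) gives $D<\delta$, so $\Delta$ and $K$ are positive.

**Lemma 1.** *The threshold $t$ is smooth and strictly increasing in $\lambda$. Let primes on $a,b,C,D,R,v$ denote derivatives in $t$ along the solutions of (2). Then*
$$ba'=(c-1)L-KP,\qquad bb'=-L+DP/\Delta,\qquad R'=2\delta P/\Delta. \tag{4}$$
*Moreover, $D'<0$ and $C'<0$ everywhere, and $b'<0$ wherever $c\ge1$.*

*Proof.* Gaussian integration by parts gives $C=Q+tL-vD$ and
$$\mathrm E[\beta Y;|Y|>t]=\mathrm E[Y^2;|Y|>t]-v(D+tg).$$
Since $R=\rho^2-2C+Q$, it follows that $R=vD+tP+\mathrm E[\beta Y;|Y|\le t]$. The last term is nonnegative, because $\mathrm E[\beta\mid Y]$ has the sign of $Y$. Hence
$$(c-1)Q=tL-vD, \tag{5}$$
and the first equation in (2) alone implies
$$v(\delta-D)\ge\sigma^2+tP. \tag{6}$$

The heat equation and Tweedie's formula $v\,\partial_tg=(m-t)g$ give the following partial derivatives.

| | $D$ | $L$ | $Q$ | $C$ | $R$ |
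|---|---|---|---|---|---|
| $\partial_t$ | $-g$ | $-D$ | $-2L$ | $-L-P$ | $2P$ |
| $\partial_v$ | $(t-m)g/(2v)$ | $g/2$ | $D$ | $mg/2$ | $D-mg$ |

The first equation in (2) therefore defines $v$ locally as a smooth function of $t$, with $v'=2P/\Delta$. This gives the last two formulas in (4), as well as
$$C'=-L-\frac{P(\delta-D)}{\Delta},\qquad D'=-g\Big(1-\frac{(t-m)P}{v\Delta}\Big).$$
The first formula in (4) follows from $ba'=C'-c\,bb'$.

If $P\ge0$, then $C'<0$, and (6) gives $(t-m)P\le tP<v\Delta$. If $P<0$, then
$$C'\le-L-P=-\mathrm E[\beta\operatorname{sgn}Y;|Y|>t]<0,$$
and $(t-m)P\le m|P|\le mvg<v\Delta$. So $C'<0$ and $D'<0$ in both cases. It follows that $d\lambda/dt=1-D/\delta-tD'/\delta>0$. With uniqueness in (2), this proves the first assertion.

Finally, suppose $c\ge1$. If $P\le0$, then $b'<0$ by (4). If $P>0$, then (5) and (6) give $DP\le tLP/v<L\Delta$, so again $b'<0$. □

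The next lemma links calibration to the tail statistic. It accounts for the fact that a change in the penalty also changes the effective noise $v$.

**Lemma 2.** *If $c\le1<J$, then $a'>0$. If $a'=0$, then $c-1$ and $J-1$ have the same sign.*

*Proof.* By (5), $LP=(c-1)QD-vD^2(J-1)$. Substituting in (4) gives
$$L\,ba'=KvD^2(J-1)-(c-1)(KQD-L^2). \tag{7}$$
Both assertions follow if $KQD>L^2$ whenever $J\le1$ or $c\le1$. Now
$$\Delta(KQD-L^2)=(\delta-D)(QD-L^2)+D^3\big(C/D-mhe^2\big),$$
and $QD>L^2$ by the Cauchy–Schwarz inequality. It therefore suffices to show that $C/D\ge mhe^2$.

If $J\le1$, monotonicity of the posterior mean gives $C/D\ge me\ge mhe^2$.

Suppose instead that $c\le1<J$. Conditional on $Y>t$, the variable $Z$ has mean $\tau h$ and second moment $1+(t-m)h$. Hence, for any $(t,v)$,
$$mh\le1+th-vh^2. \tag{8}$$
By (5), $c\le1$ means $v-te\ge0$. Therefore
$$mhe^2\le e^2-J(vJ-te)\le e^2-(v-te)\le Q/D+te-v=C/D.\qquad\square$$

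Let $k$ solve $\mathrm E\,\Phi(-k/r)=\theta$. By Assumption 1, $k\ne0$.

**Proposition 1.** *A monopolist's expected profit converges, uniformly on $\Lambda$, to $\theta\alpha+a(\lambda)\,\mathrm E[r\varphi(k/r)]$. At any interior maximizer, $c-1$, $J-1$ and $R'$ have the same sign.*

*Proof.* When $\hat\beta\ne0$, the monopolist targets the consumers with $r\hat\beta\cdot z/\|\hat\beta\|>k$. Its true profit is
$$\theta\alpha+\mathrm E[r\varphi(k/r)]\,\frac{\beta\cdot\hat\beta}{\sqrt p\,\|\hat\beta\|}.$$
Along any convergent sequence of penalties, the Fact shows that $\Pr(\hat\beta=0)\to0$ and that the ratio converges in probability to $a$. Profit has bounded second moment, so its expectation converges too. The signs follow from Lemma 2 and (4). □

We call any maximizer $\lambda^M$ of $a$ on $\Lambda$ a *monopoly penalty*. The scale $b$ does not enter the monopolist's profit, because rescaling all predictions leaves their order unchanged.

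## 5 Competitive Targeting

We work backward from the targeting stage.

### 5.1 Targeting Decision

Let $\nu$ be a law of $(r,s)$ with the given marginal for $r$ and with $s\in[\min_\ell w_\ell,\max_\ell w_\ell]$. These laws form a weakly compact set. For $b>0$, define the cutoff
$$\zeta_b(r,s)=\frac{\kappa-\alpha s}{srb},\qquad\text{where $\kappa$ solves}\quad \mathrm E_\nu\Phi(-\zeta_b)=\theta. \tag{9}$$
With $Z$ an independent standard normal variable, let
$$\Psi_\nu(a,b)=\mathrm E\big[s(\alpha+raZ);\,Z>\zeta_b\big],\qquad V_\nu(b)=\Psi_\nu(b,b).$$

**Lemma 3.** *We have $V_\nu'>0$. If $s$ is constant under $\nu$, then $\zeta_b=k/r$ and $V_\nu''=0$. Otherwise $V_\nu''>0$ everywhere. The quantities $\kappa,V_\nu,V_\nu',V_\nu''$ are jointly continuous in $(\nu,b)$.*

*Proof.* Write $V(b)=\kappa\theta+\mathrm E\,(s(\alpha+rbZ)-\kappa)_+$. The derivative in $\kappa$ vanishes by (9), so $V'=\mathrm E[sr\varphi(\zeta_b)]>0$. Differentiating (9) gives $d\kappa/db=\mathrm E[\zeta_b\varphi(\zeta_b)]/\mathrm E[\varphi(\zeta_b)/(sr)]$. Hence
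$$bV''=\mathrm E[sr\zeta_b^2\varphi(\zeta_b)]-\frac{(\mathrm E[\zeta_b\varphi(\zeta_b)])^2}{\mathrm E[\varphi(\zeta_b)/(sr)]}. \tag{10}$$
By the Cauchy–Schwarz inequality, this is positive unless $sr\zeta_b=(\kappa-\alpha s)/b$ is constant, that is, unless $s$ is constant. In that case it is zero and $\zeta_b=k/r$. Continuity follows from these formulas, since $\kappa$ is the root of a continuous, strictly monotone equation. □

The formula for $V'$ also gives
$$\Psi(a,b)=V(b)+(a-b)V'(b),\qquad \partial_b\Psi=(a-b)V''(b). \tag{11}$$
Thus $\Psi$ is strictly increasing in $a$. If $s$ is not constant, $\Psi$ is also strictly single-peaked in $b$, with maximum $V(a)$ at $b=a$.

We now show that $\Pi_\nu(\lambda)=\Psi_\nu(a(\lambda),b(\lambda))$ is a firm's limiting profit. Its share may depend on all $p$ characteristics in any way, so the result covers rivals who divide the market among themselves.

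**Lemma 4.** *Let $s_p$ be share functions such that the law of $(r,s_p)$ converges to $\nu$, and let $\lambda_p\to\lambda\in\Lambda$. Suppose the estimated profit of the rule $T_p$ falls short of the maximum by an amount that tends to zero in probability. Then the expected true profit converges to $\Pi_\nu(\lambda)$, and*
$$\int\big|\mathrm E\,T_p-\Phi(-\zeta_{b(\lambda)}(r,s_p))\big|\to0.$$

*Proof.* Drop the firm's index and let $U=(\hat\beta\cdot z,\ \beta\cdot z)/\sqrt p$. Across consumers, $U$ is a centered Gaussian vector. By the Fact, its covariance converges in probability to that of
$$U^*=\big(bZ,\ aZ+\sqrt{\rho^2-a^2}\,Z'\big),$$
where $Z,Z'$ are independent standard normals.

Construct $\widetilde U$ from the same $z$ and an independent copy of $(\beta,\hat\beta)$. The laws of $\beta$ and $\hat\beta$ are invariant under permutations and sign changes of coordinates. The squared cosine between two independent vectors with this property has mean at most $1/p$. Hence the covariances between $U$ and $\widetilde U$ tend to zero in probability.

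For a bounded continuous $F$, put $G=F(U)-\mathrm EF(U^*)$ and define $\widetilde G$ likewise. Then $\int G\widetilde G\to0$ boundedly in probability. For any nonrandom functions $H_p(\omega)$ with $|H_p|\le1$, the Cauchy–Schwarz inequality over pairs of consumers gives
$$\mathrm E\Big(\int H_pG\Big)^2\le\Big(\iint\big(\mathrm E[G(\omega)G(\omega')]\big)^2\Big)^{1/2}=\Big(\mathrm E\Big(\int G\widetilde G\Big)^2\Big)^{1/2}\to0.$$
Taking $H_p$ to be continuous functions of $(r,s_p)$ yields:

(a) The law of $(r,s_p,U)$ across consumers converges weakly, in probability, to the product of $\nu$ and the law of $U^*$.

We also have $\int(\mathrm EG)^2=\mathrm E\int G\widetilde G\to0$. Since $\Phi$ is continuous, this yields:

(b) $\int\sup_y|\Pr(U_1>y\mid\omega)-\Phi(-y/b)|\to0$.

Let $A=s_p(\alpha+rU_1)-\kappa$, with $\kappa$ from (9), and let $T^\circ=\mathbf 1\{A>0\}$. Any feasible $T$ has estimated profit
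$$\kappa\theta+\int A_+-\int|T-T^\circ|\,|A|.$$
By (a), $\int T^\circ\to\theta$ in probability, so $T^\circ$ can be made feasible by changing it on a set of vanishing mass. Since $\int A^2$ is bounded in probability, the resulting loss vanishes. Near-optimality of $T_p$ therefore gives $\int|T_p-T^\circ||A|\to0$ in probability. The limiting law of $A$ has no atom at zero, so $\mathrm E\int|T_p-T^\circ|\to0$.

Together with (b), this proves the assertion about coverage. Since $\mathrm E\int\pi^2=\alpha^2+\rho^2\mathrm Er^2$ for every $p$, the expected true profits of $T_p$ and $T^\circ$ differ by $o(1)$. The same bound gives uniform integrability, so (a) implies that the expected true profit of $T^\circ$ converges to $\Psi_\nu(a,b)$. □

The lemma holds for every convergent sequence of penalties and has continuous limits. Its conclusions are therefore uniform on $\Lambda$ along any sequence that defines a limit equilibrium.

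### 5.2 Model Selection

Call firm $j$ *exposed* if $s$ is not constant under $\nu_j$. Let $S(q)=\mathrm E\,w_\ell$ for $\ell\sim\mathrm{Binomial}(N-1,q)$. This function is strictly monotone.

**Proposition 2.** *A symmetric limit equilibrium exists. In every limit equilibrium, each $\mu_j$ is supported on the maximizers of $\Pi_{\nu_j}$, and at least one firm is exposed. In a symmetric limit equilibrium all firms are exposed.*

*Proof.* The assertion about supports follows from uniform convergence of profits.

Suppose no firm is exposed. By Lemmas 3 and 4, every firm's coverage converges in $L^1$ to $\Phi(-k/r)$. Every share then converges to $S(\Phi(-k/r))$, which is not constant by Assumption 1. This is a contradiction. In a symmetric limit equilibrium all $\nu_j$ equal one law $\nu$, so all firms are exposed. In that case Lemma 4 also gives
$$s=S\Big(\int_\Lambda\Phi(-\zeta_{b(\lambda)}(r,s))\,d\mu(\lambda)\Big)\qquad\nu\text{-almost surely}. \tag{12}$$

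For existence, let $q=(q_r)$ be a vector of probabilities, one per segment, and let $\nu(q)$ be the law of $(r,S(q_r))$. Map $q$ to the convex hull of the vectors
$$\big(\Phi(-\zeta_{b(\lambda)}(r,S(q_r)))\big)_r,\qquad\lambda\in\arg\max_\Lambda\Pi_{\nu(q)}.$$
By the theorems of Berge and Kakutani there is a fixed point $q^*$, generated by a distribution $\mu$ on the maximizers.

For each $p$, let every firm draw its penalty from $\mu$ and target optimally against $s^*=S(q_r^*)$. By Lemma 4, the induced share $s_p$ converges to $s^*$ in $L^2$. Against $s_p$, the rule loses at most
$$2\|s_p-s^*\|_{L^2}\,\|\alpha+\hat\beta\cdot x\|_{L^2}$$
in estimated profit. This tends to zero in probability, uniformly on $\Lambda$. Lemma 4, now applied to $s_p$, shows that true profits converge uniformly to $\Pi_{\nu(q^*)}$. Both equilibrium conditions thus hold with $\xi\to0$. □

### 5.3 Main Result

**Proposition 3.** *Let $\lambda^M$ be a monopoly penalty in the interior of $\Lambda$, and let $J^M$ be its tail statistic. In every limit equilibrium, a firm that is not exposed uses only monopoly penalties. Every penalty $\lambda^*$ in the support of an exposed firm satisfies the following.*

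*(i) If $J^M<1$, then $\lambda^*>\lambda^M$, and the firm selects strictly fewer variables than the monopolist.*

*(ii) If $J^M>1$, then $\lambda^*<\lambda^M$, and the firm selects strictly more variables than the monopolist.*

*(iii) If $J^M=1$, then $\lambda^*=\lambda^M$.*

The result concerns global optima. It requires neither quasi-concave profits nor a unique equilibrium. The statistic $J^M$ does not involve $N$, $w$, $\theta$, $\alpha$ or the distribution of $r$.

*Proof.* If a firm is not exposed, then $V$ is affine and $\Pi=V(a)$, which gives the first assertion.

Consider an exposed firm, and use the subscript $M$ for values at $\lambda^M$. We have $a\le a_M$ on $\Lambda$. At $\lambda^M$, $a'=0$ and $b'=C'/a<0$. By (11), the derivative of $\Pi$ there has the sign of $b_M-a_M$. By Proposition 1, this is the sign of $1-J^M$. In cases (i) and (ii), therefore, $\lambda^M$ is not optimal. It remains to exclude all penalties on the wrong side of it.

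(i) Here $a_M<b_M$. For $\lambda<\lambda^M$, Lemma 1 gives $C>C_M$, so $b=C/a>b_M$. Hence
$$\Psi(a,b)\le\Psi(a_M,b)<\Psi(a_M,b_M).$$

(ii) Here $a_M>b_M$. Fix $\lambda>\lambda^M$. We claim that $\min\{a,b\}<b_M$ at $\lambda$.

If $c>1$ throughout $[\lambda^M,\lambda]$, then $b$ decreases there by Lemma 1, and the claim holds. Otherwise, let $\lambda_1$ be the first point of this interval at which $c=1$. Then $b(\lambda_1)<b_M$. Since $C$ is decreasing,
$$a(\lambda)b(\lambda)=C(\lambda)\le C(\lambda_1)=b(\lambda_1)^2<b_M^2,$$
which proves the claim.

If $b<b_M$, then $\Psi(a,b)\le\Psi(a_M,b)<\Psi(a_M,b_M)$. If $a<b_M$, then $\Psi(a,b)\le V(a)<V(b_M)<\Psi(a_M,b_M)$. In either case $\lambda$ is not optimal.

(iii) Here $a_M=b_M$, so $\Psi(a,b)\le V(a)\le V(a_M)=\Pi(\lambda^M)$. Equality requires $a=b=a_M$. This gives $C=C_M$ and hence $\lambda=\lambda^M$.

The statements about selected variables follow from $D'<0$. □

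We now determine which case applies. Say that accuracy *has an interior peak* if the maximizers of $a$ over $(0,\infty)$ form a nonempty compact set. For every sufficiently wide $\Lambda$, these maximizers are then exactly the monopoly penalties, and all are interior.

Let $f=\Pr(\beta\ne0)$ be the fraction of relevant predictors, and define
$$M(f)=\min_{\chi\ge0}\big\{f(1+\chi^2)+(1-f)\,\mathrm E(|Z|-\chi)_+^2\big\}.$$
For $f<1$ we have $M(f)<1$, because the minimand equals one and has negative slope at $\chi=0$.

**Proposition 4.**

*(i) If $B$ is log-concave, then $J<1$ at every penalty. The same holds if $B$ is supported on $[-\bar\beta,\bar\beta]$ and $\sigma^2\ge\delta\bar\beta^2$.*

*(ii) If $f<1$, there is a constant $\Gamma$, depending only on $B$, with the following property. Whenever*
$$\delta>M(f)(1+\Gamma\sigma^2),$$
*accuracy has an interior peak and $J>1$ at each of its maximizers.*

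*(iii) For any $\delta>1$, accuracy has an interior peak if $B$ is a scale mixture of centered normals, or if $B$ has bounded support and $\sigma$ is sufficiently large.*

Part (ii) holds at any noise level once the dataset is large enough. When noise is low, it also covers datasets with fewer observations than predictors.

*Proof.* (i) In both cases $Y$ has a log-concave density. In the first, this is because convolution preserves log-concavity. In the second, the log-density has second derivative $(\operatorname{Var}(\beta\mid Y)-v)/v^2$, and $v\ge\sigma^2/\delta\ge\bar\beta^2$.

The hazard rate $h(\cdot)$ of $|Y|$ is therefore nondecreasing. It is not constant on $[t,\infty)$, since a density that is analytic on $\mathbb R$ cannot be exponential on a half-line. Hence
$$e=\mathrm E\big[1/h(|Y|)\,\big|\,|Y|>t\big]<1/h(t).$$

(ii) For every $(t,v)$,
$$\rho^2-a^2=\mathrm E(\beta-c\eta)^2\ge\mathrm E\operatorname{Var}(\beta\mid Y),\qquad a^2\le\mathrm E[\beta^2;|Y|>t]. \tag{13}$$
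The expected posterior variance is positive, is nondecreasing in $v$, and tends to $\rho^2$ as $v\to\infty$. So if $a$ is bounded away from zero, then $v$ is bounded, $D$ is bounded away from zero, and consequently $t$ is bounded. If $a\to\rho$, then $v\to0$.

*Step 1.* There is $\bar R\in(0,\rho^2)$, depending only on $B$, such that $a^2>\rho^2-\bar R$ and $c\le1$ imply $J>1$.

To see this, take any sequence of pairs $(t,v)$ with $a\to\rho$ and $c\le1$. The density of $|Y|$ is at most $1/\tau$, so $L\ge\tau D^2/2$. By (5), $t\le vD/L\le2\tau/D\to0$. Hence $L\to\mathrm E|\beta|$, and (5) now gives $t/\tau\le\tau/L\to0$. Thus
$$g\ge2(1-f)\varphi(t/\tau)/\tau\to\infty,$$
and $J\to\infty$. This proves the step. Set $\Gamma=1/\bar R$.

*Step 2.* The set $\mathcal G=\{\lambda>0:a^2>\rho^2-\bar R\}$ is nonempty.

Soft thresholding has risk at most $v+t^2$ at every coefficient (Donoho and Johnstone 1994). Thus $R^*(v)=\inf_tR\le M(f)v$. The function $R^*$ is continuous, because $\sqrt R$ is 1-Lipschitz in $\tau$. So $\delta v=\sigma^2+R^*(v)$ for some $v\le\sigma^2/(\delta-M(f))$. By the hypothesis on $\delta$, $R^*(v)<\bar R$.

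The infimum is attained at some $t\in(0,\infty)$, since $\partial_tR<0$ at zero and $R\to\rho^2$ as $t\to\infty$. At that point $P=0$, so $D<\delta$ by (6). The pair $(t,v)$ thus solves (2) for some $\lambda>0$, and $\lambda\in\mathcal G$ by (3).

*Step 3.* Consider $\lambda\in\mathcal G$ with $a'\le0$. Step 1 and Lemma 2 give $c>1$, and then (4) gives $P>0$. By (5) and (6),
$$\lambda=\frac{t(\delta-D)}\delta\ge\frac{\sigma^2D}{\delta L}.$$
By the remarks after (13), the right side is at least some $\lambda_0>0$ on $\mathcal G$, and $\mathcal G$ is bounded because $\lambda\le t$. From any point of $\mathcal G$ below $\lambda_0$, accuracy therefore increases strictly up to $\lambda_0$. So accuracy has an interior peak. Each maximizer has $a'=0$ and $c>1$, and hence $J>1$ by Lemma 2.

(iii) By (13), $a\to0$ as $\lambda\to\infty$. It suffices to show that $a'>0$ near $\lambda=0$. As $\lambda\to0$, equation (2) and the bound $R\le v+t^2$ give $t\to0$ and $v\to\sigma^2/(\delta-1)$. In this limit $Q=\rho^2+v$, and (4) becomes
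$$ba'=\frac{vL}{Q}\Big(K\frac{gQ}{L}-1\Big),\qquad K=1+\frac{\rho^2}{(\delta-1)Q}.$$
If $B$ is a normal scale mixture, so is $Y$, with some random standard deviation $\Sigma$. Then $gQ/L=\mathrm E[1/\Sigma]\,\mathrm E[\Sigma^2]/\mathrm E[\Sigma]\ge1$, and the limit is positive.

If $B$ is bounded, then as $v\to\infty$,
$$g=\frac{2\varphi(0)}\tau\Big(1-\frac{\rho^2}{2v}+O(v^{-2})\Big),\qquad L=2\varphi(0)\tau\Big(1+\frac{\rho^2}{2v}+O(v^{-2})\Big).$$
So $gQ/L=1+O(v^{-2})$, while $K-1$ is positive and of order $1/v$. The limit is again positive for large $\sigma$. □

The economics is as follows. A rival's predictions are more dispersed in segments far from the average, so it covers the segments unevenly. A firm must then decide how much predicted profit to give up in order to obtain a better share. This decision depends on the magnitude of its predictions.

Under a log-concave prior, the monopolist's model keeps many noisy coefficients and exaggerates differences among consumers. A competitor corrects this by penalizing more. Under a sparse prior with informative data, the monopolist penalizes heavily to remove irrelevant variables, and it loses nothing from the overall shrinkage of its predictions. A competitor using that model would give up valuable consumers too readily. It lowers the penalty and accepts more variables.

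### 5.4 Symmetric Equilibrium

Propositions 2–4 together give the following.

**Corollary 1.** *Let $\delta>1$, and for each $\sigma$ let $\Lambda$ be sufficiently wide. The following hold in every symmetric limit equilibrium.*

*(i) If $B$ is normal or Laplace, all firms select strictly fewer variables than a monopolist, at every noise level.*

*(ii) If $B$ has bounded support and $f<1$, all firms select strictly fewer variables than a monopolist when $\sigma$ is sufficiently large, and strictly more when $\sigma$ is sufficiently small.*

One might expect the effect on model size to disappear with abundant data. To show that it persists, fix $B$ with $f<1$ and define
$$\gamma=\frac{(\mathrm E|\beta|)^2}{\rho^2}\le f,\qquad\psi(\chi)=\frac{2\varphi(\chi)}\chi-2\Phi(-\chi).$$
The function $\psi$ decreases strictly from $\infty$ to $\psi(\infty)=0$. For $W\ge0$, define $\chi_W\in(0,\infty]$ and $d(W)$ by
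$$(1-f)\psi(\chi_W)=f-\gamma+\gamma W,\qquad d(W)=f+2(1-f)\Phi(-\chi_W).$$
The function $d$ is strictly increasing.

Let $\mathcal E$ be the set of laws $\nu$ under which $s=S(\Phi(-\zeta_\rho(r,s)))$ almost surely. This is condition (12) for firms that know their coefficients. Define $W(\nu)=\rho V_\nu''(\rho)/V_\nu'(\rho)$.

**Proposition 5.** *Fix $\sigma$ and $B$ with $f<1$, and let $\delta\to\infty$ with $\Lambda=[1/\delta,\delta]$. The monopolist's selected fraction converges to $d(0)$. Along any sequence of penalties used in symmetric limit equilibria, every limit point of the selected fraction equals $d(W(\nu))$ for some $\nu\in\mathcal E$. Moreover, $W(\nu)\ge\underline W$, where $\underline W>0$ depends on $B$ only through $\rho$.*

*Proof.* The set $\mathcal E$ is compact by continuity. As in Proposition 2, none of its members has constant $s$. Lemma 3 then gives the bound $\underline W$.

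Take symmetric limit equilibria $(\mu_\delta,\nu_\delta)$ and a subsequence along which $\nu_\delta\to\nu$. At $\lambda=1/\delta$, equation (2) and the bound $R\le v+t^2$ give $R\to0$, so $a,b\to\rho$ by (3). Since $a\le\rho$ always, optimality implies
$$\Psi_{\nu_\delta}(\rho,b)\ge\Psi_{\nu_\delta}(a,b)\ge V_{\nu_\delta}(\rho)-o(1), \tag{14}$$
uniformly on the support of $\mu_\delta$. The cutoffs $\zeta_b$ and $\zeta_\rho$ both target mass $\theta$, so
$$V_{\nu_\delta}(\rho)-\Psi_{\nu_\delta}(\rho,b)=\rho\,\mathrm E\big[sr|Z-\zeta_\rho|;\ Z\text{ lies between }\zeta_b\text{ and }\zeta_\rho\big].$$
Hence $\mathrm E_{\nu_\delta}|\Phi(-\zeta_b)-\Phi(-\zeta_\rho)|\to0$ uniformly, and (12) gives $\nu\in\mathcal E$. In particular, $V_\nu''>0$. Single-peakedness in (11) and inequality (14) now force $b\to\rho$, and then $a\to\rho$. Thus $R$, $v$ and $t$ tend to zero, $c\to1$, and
$$W_\delta:=bV_{\nu_\delta}''(b)/V_{\nu_\delta}'(b)\to W:=W(\nu).$$

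By (4) and (11),
$$\frac{b}{V'}\frac{d\Pi}{dt}=(1-W_\delta)(c-1)L-\Big(K-\frac{(c-1)W_\delta D}\Delta\Big)P.$$
By (8), $mg\le1+t^2/(4v)\le1+\delta t^2/(4\sigma^2)=o(\delta)$. So the factor in the large parentheses tends to one. Put $\chi=t/\tau$. Dominated convergence gives
$$D=f+2(1-f)\Phi(-\chi)+o(1),\qquad\tau g=2(1-f)\varphi(\chi)+o(1).$$
Also $P/t=D-\tau g/\chi$, and (5) gives $(c-1)L/t=\gamma+o(1+1/\chi)$. Therefore
$$\frac{b}{tV'}\frac{d\Pi}{dt}=(1-f)\psi(\chi)-(f-\gamma+\gamma W)+o(1+1/\chi). \tag{15}$$

This is eventually positive along any subsequence with $\chi\to0$. At the lower endpoint of $\Lambda$ we have $\chi\to0$, because $v\ge\sigma^2/\delta$. So that endpoint is not optimal for large $\delta$. The upper endpoint is excluded by $t\to0$. Thus (15) vanishes and $\chi$ stays away from zero. It follows that $\chi\to\chi_W$ and $D\to d(W)$.

For the monopolist, $a\to\rho$, so by (13) $v\to0$ and $t$ is bounded. Pass to a subsequence with $t\to t_0$. If $t_0=0$, the preceding calculation applies with $W_\delta=0$.

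Suppose $t_0>0$. By (13), along a further subsequence, $c\to c_0\in[0,\infty]$ and $c(|Y|-t)_+\to|\beta|$ almost surely. If $c_0$ is finite, almost every nonzero $|\beta|$ solves $c_0(|\beta|-t_0)=|\beta|$. If $c_0=\infty$, almost every nonzero $|\beta|$ equals $t_0$. In both cases the relevant coefficients share one magnitude, so $\gamma=f$ and $d(0)=f$. Also $D\to f$, because $t/\tau\to\infty$ and $\mathrm E[\beta^2;|Y|\le t]\to0$ by (13). □

**Corollary 2.** *Fix the market parameters $N,w,\theta,\alpha$ and the law of $r$, as well as $\rho$ and $\sigma$. For every $A>1$ there is a prior $B$ with variance $\rho^2$ such that the following holds for all large $\delta$, with $\Lambda=[1/\delta,\delta]$. In every symmetric limit equilibrium, each firm selects more than $A$ times as many variables as a monopolist.*

*Proof.* Let the nonzero coefficients equal $\pm\rho/\sqrt f$. Then $\gamma=f$ and $d(0)=f$, while $\underline W$ does not depend on $f$. Write $\chi=\chi_{\underline W}$, so that $(1-f)\psi(\chi)=f\underline W$. The Mills ratio bound $\Phi(-\chi)\ge\chi\varphi(\chi)/(1+\chi^2)$ gives $\psi(\chi)\le2\Phi(-\chi)/\chi^2$. Hence
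$$\frac{d(\underline W)}{d(0)}=1+\underline W\,\frac{2\Phi(-\chi)}{\psi(\chi)}\ge1+\underline W\chi^2.$$
As $f\to0$ we have $\chi\to\infty$, and Proposition 5 completes the proof. □

In this example the monopolist keeps, asymptotically, just the relevant variables. Most of the variables in a competitor's model are irrelevant. Both prediction accuracies approach $\rho$, so the lasting difference is in model size.

## 6 Summary and Discussion

In the targeting game with many predictors, competition gives firms a reason to care about calibration. When the monopoly penalty is interior, the tail statistic $J^M$ determines exactly whether this leads to simpler or more complex models. Simpler models result from log-concave priors, and from bounded priors with noisy data. More complex models result from sparse priors with informative data. Greater market power therefore need not go with greater model complexity.

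The criterion can be checked without knowing the prior. By Proposition 1, one can regress holdout profits on the predictions of the best-ranking Lasso. A slope below one predicts that entry makes the model smaller, and a slope above one predicts that entry makes it larger.

The analysis also shows which feature of delegation produces the effect. The penalty controls both the selection of variables and the scale of predictions. A firm that could rescale its predictions freely would set $b=a$ in (11), earn $V(a)$, and choose a monopoly penalty.

Our results concern the limit $p\to\infty$ with an isotropic Gaussian design. The equilibria we construct are approximate at finite $p$ and may be mixed, although the comparisons cover all sequences of exact equilibria as well. We have also kept coefficients and datasets independent across firms, and penalties private. Shared data would give firms an incentive to make different errors, and public penalties would give them an incentive to commit. How those incentives interact with calibration remains open.
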